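\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tn}{\mathbb T^n}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
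\DeclareMathOperator{\supp}{supp}

\title{Detailed balance and the stability of mean-field descent--ascent\\ with a general sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field Langevin descent--ascent (MFL-DA), each player of an entropically regularized zero-sum game runs a Langevin diffusion toward the Gibbs response to the opponent. The mixed Nash equilibrium is known to be locally stable for every payoff, but it need not attract all solutions. We study both questions when the Langevin diffusion is replaced by an arbitrary smooth, exponentially mixing Markov sampler. For samplers on the strategy space, we prove that the equilibrium is locally stable in every game if and only if the sampler satisfies detailed balance. When auxiliary variables are allowed, stability in every game rules out acceleration: at equal noise level, the relaxation time is at least $1/(2\log 2)$ times that of the Langevin diffusion. For the kinetic Langevin sampler we find the sharp friction threshold that restores stability, and it does not involve the spectral gap. Finally, we construct a game on which descent--ascent cycles forever under every adaptive choice of preconditioners and learning rates in a range exponential in the inverse temperature. Consequently, no elliptic diffusion sampler with subexponential coefficients makes the equilibrium globally stable in all games.
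\end{abstract}

\section{Introduction}\label{sec-intro}

Adversarial training leads to zero-sum games whose payoff is neither convex nor concave. Such a game may have no equilibrium in pure strategies, so one looks for mixed strategies, represented by clouds of particles. Let $\Tn=\R^n/\Z^n$ and $f\in C^\infty(\Tn\times\Tn)$. The functional
\[
F(\mu,\nu)=\iint f\,d\mu\,d\nu+\int\mu\log\mu-\int\nu\log\nu
\]
has a unique saddle point $(\mu^*,\nu^*)$, the \emph{mixed Nash equilibrium} (MNE) \cite{DE20}. It is characterized by $\mu^*\propto e^{-V_{\nu^*}}$ and $\nu^*\propto e^{-\tilde V_{\mu^*}}$, where
\[
V_\nu(x)=\int f(x,y)\,d\nu(y),\qquad \tilde V_\mu(y)=-\int f(x,y)\,d\mu(x).
\]
A tilde always refers to the second player. In the \emph{mean-field Langevin descent--ascent} (MFL-DA), each player runs the Langevin diffusion in its current potential:
\begin{equation}\label{eq-mflda}
\partial_t\mu_t=\nabla\cdot(\nabla\mu_t+\mu_t\nabla V_{\nu_t}),\qquad
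\partial_t\nu_t=\nabla\cdot(\nabla\nu_t+\nu_t\nabla\tilde V_{\mu_t}).
\end{equation}
Wang and Chizat \cite{WC24} asked whether \eqref{eq-mflda} converges to the MNE, globally or at least locally. Seo, Shin, Monmarch\'e and Choi \cite{SSMC}, and independently Wang and Chizat \cite{WC26}, proved local exponential stability for every payoff. Mourrat and Pillaud-Vivien \cite{MPV} showed that global convergence can fail.

The Langevin diffusion is one of many ways to sample a Gibbs measure, and it is often slow. Preconditioning, non-reversible drifts and momentum are the usual remedies. Each gives a version of \eqref{eq-mflda} with the same equilibrium. In \cite{SSMC}, local stability is traced to the Gibbs form of the equilibrium and to a spectral gap, and the faster samplers also preserve the Gibbs measure and mix exponentially. This raises two questions. Which samplers keep the equilibrium stable in every game? Can a better sampler restore global convergence?

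We allow an auxiliary variable $v\in\R^d$, $d\ge0$, such as a momentum. Let $E=\Tn\times\R^d$, and fix a probability measure $\vartheta$ on $\R^d$ with full support and finite second moment. For a potential $V$ on $\Tn$, let $\pi_V$ be the probability measure proportional to $e^{-V(x)}dx\,\vartheta(dv)$. Put $w=(1+|v|^2)^{1/2}$, and let $\cB_k$ be the space of complex functions $\varphi\in C^k(E)$ with
\[
\|\varphi\|_k:=\max_{|\alpha|\le k}\,\sup_E|\partial^\alpha\varphi|/w<\infty .
\]
Functions on $\Tn$ are regarded as functions on $E$, and $m(\varphi)=\int\varphi\,dm$. Given Markov generators $L_V$, we study the laws $m_t,\tilde m_t$ on $E$ that solve
\begin{equation}\label{eq-main}
\partial_tm_t=L_{V_{\nu_t}}^*m_t,\qquad \partial_t\tilde m_t=L_{\tilde V_{\mu_t}}^*\tilde m_t,
\end{equation}
where $\mu_t,\nu_t$ are their marginals on $\Tn$.

\begin{definition}
A \emph{sampler} is a family of operators $L_V:\cB_2\to C(E)$, indexed by $V\in C^\infty(\Tn;\R)$ modulo constants, such that $L_V$ is the restriction of the $L^2(\pi_V)$-generator of a Markov semigroup $P_t^V$ preserving $\pi_V$. We require the following for some integer $r$, with constants $C,\lambda>0$ that may depend on $V$.
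\begin{enumerate}[label=(A\arabic*)]
\item \emph{Mixing.} For $k=2,4$ and $\varphi\in\cB_k$, $\|P_t^V\varphi-\pi_V(\varphi)\|_k\le Ce^{-\lambda t}\|\varphi\|_k$.
\item \emph{Smooth dependence.} There are operators $L_V'[h]$, linear in $h$, such that for $k=0,2$ and smooth $h$ with $\|h\|_{C^r}$ small,
\[
\|L_V'[h]\varphi\|_k\le C\|h\|_{C^r}\|\varphi\|_{k+2},\qquad
\|(L_{V+h}-L_V-L_V'[h])\varphi\|_k\le C\|h\|_{C^r}^2\|\varphi\|_{k+2}.
\]
\item \emph{Well-posedness.} For every smooth $f$ and all initial laws with finite first moment, \eqref{eq-main} has a unique weakly continuous solution with locally bounded first moments. For $\varphi\in\cB_2$, Duhamel's formula
\begin{equation}\label{eq-duhamel}
m_t(\varphi)=m_0(P_t^V\varphi)+\int_0^tm_\tau\bigl((L_{V_{\nu_\tau}}-L_V)P_{t-\tau}^V\varphi\bigr)\,d\tau
\end{equation}
holds, and likewise for $\tilde m_t$.
\end{enumerate}
\end{definition}

Appendix~\ref{app-examples} checks these conditions for elliptic diffusions with smooth coefficients, for jump processes with smooth positive rates, and for the kinetic Langevin process. The coefficients may depend nonlinearly and nonlocally on $V$, so adaptive tuning is allowed.

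The MNE corresponds to the stationary solution $(\pi,\tilde\pi)=(\pi_{V_{\nu^*}},\pi_{\tilde V_{\mu^*}})$. Set
\[
D_t=\|m_t-\pi\|_*+\|\tilde m_t-\tilde\pi\|_*,\qquad \|\xi\|_*=\sup\{|\xi(\varphi)|:\|\varphi\|_2\le1\}.
\]
We call the MNE \emph{locally exponentially stable} if there are $\delta,\sigma,C>0$ such that $D_0\le\delta$ implies $D_t\le Ce^{-\sigma t}D_0$ for all $t\ge0$. The basin then contains a $W_2$-ball, since $\|m-\pi\|_*\le CW_2(m,\pi)$ when $W_2(m,\pi)\le1$. The strategies converge exponentially in $W_2$, since mollifying Lipschitz test functions gives $W_2(\mu_t,\mu^*)\le CD_t^{1/4}$.

We call the MNE \emph{exponentially unstable} if there are $c,C>0$ such that, for all small $\varepsilon$, some solution with $|dm_0/d\pi-1|\le\varepsilon$ and $|d\tilde m_0/d\tilde\pi-1|\le\varepsilon$ satisfies
\[
W_2(\mu_t,\mu^*)+W_2(\nu_t,\nu^*)\ge c\quad\text{for some }t\le C\log(1/\varepsilon).
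\]
Our first result identifies the property of the Langevin diffusion that is responsible for the theorem of \cite{SSMC}.

\begin{theorem}[Stability is equivalent to detailed balance]\label{thm-db}
Consider a sampler with $d=0$.
\begin{enumerate}[label=(\roman*)]
\item If every $L_V$ is symmetric in $L^2(\pi_V)$, then the MNE is locally exponentially stable for every smooth payoff.
\item If some $L_V$ is not symmetric, then the MNE is exponentially unstable for some smooth payoff. One can take $f(x,y)=V(x)-V(y)+\sum_{i,j=1}^2S_{ij}a_i(x)a_j(y)$, with equilibrium $(\pi_V,\pi_V)$.
\end{enumerate}
\end{theorem}

Thus any nonzero non-reversible drift destabilizes some game, although such a drift never decreases the spectral gap \cite{HHS}. With auxiliary variables, the relevant condition is a sign condition on the linear response (Theorem~\ref{thm-passive}). It has a strong consequence for the speed of the sampler. Define
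\[
\cE_V(h)=-\pi_V(hL_Vh),\qquad t_{\rm rel}(V)=\inf\bigl\{t:\|P_t^V-\pi_V\|_{L^2\to L^2}\le\tfrac12\bigr\}.
\]
For the Langevin diffusion, $\cE_V(h)=\pi_V(|\nabla h|^2)$ and $t_{\rm rel}(V)=(\log2)/\lambda_V$, where $\lambda_V$ is its spectral gap.

\begin{theorem}[Stability excludes acceleration]\label{thm-noacc}
Consider a sampler with $d\ge0$ for which no smooth payoff has an exponentially unstable MNE. For every $V$ and every real $h\in C^\infty(\Tn)$, the position $X_t$ of the stationary process satisfies
\begin{equation}\label{eq-noacc}
\Cov\bigl(h(X_0),h(X_t)\bigr)\ge\Var_{\pi_V}(h)-t\,\cE_V(h),\qquad t\ge0.
\end{equation}
In particular, $\cE_V(h)>0$ for every nonconstant $h$. If $\cE_V(h)\le\pi_V(|\nabla h|^2)$ for all $h$, then $t_{\rm rel}(V)\ge1/(2\lambda_V)$.
\end{theorem}

For a diffusion, the last hypothesis holds whenever the position receives no more noise than in \eqref{eq-mflda}. Among all such samplers that are stable in every game, the Langevin diffusion is therefore the fastest up to a factor $2\log2<1.39$. Without the stability requirement, momentum achieves a relaxation time of order $\lambda_V^{-1/2}$ for log-concave targets \cite{CLW}.

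When the position receives no noise at all, we have $L_V(h^2)=2hL_Vh$ and so $\cE_V(h)=0$. Every such momentum method is thus unstable in some game. The main example is the kinetic Langevin sampler with friction $\gamma>0$,
\begin{equation}\label{eq-kinetic}
L_V=v\cdot\nabla_x-\nabla V\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v),
\end{equation}
where $d=n$ and $\vartheta$ is the standard Gaussian. We determine how much friction a game can require. Let $\kappa(f)$ be the smallest constant such that, for all $g$ of mean zero under the measure on the right,
\begin{align*}
\Bigl\|\int\nabla_xf(\cdot,y)g(y)\,d\nu^*(y)\Bigr\|_{L^2(\mu^*)}&\le\kappa(f)\|g\|_{L^2(\nu^*)},\\
\Bigl\|\int\nabla_yf(x,\cdot)g(x)\,d\mu^*(x)\Bigr\|_{L^2(\nu^*)}&\le\kappa(f)\|g\|_{L^2(\mu^*)}.
\end{align*}

\begin{theorem}[Sharp friction threshold]\label{thm-kinetic}
For the sampler \eqref{eq-kinetic}, the MNE is locally exponentially stable whenever $\gamma>\kappa(f)$. Conversely, for all $\gamma,\varepsilon>0$ there is a smooth payoff with $\kappa(f)<\gamma+\varepsilon$ whose MNE is exponentially unstable.
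\end{theorem}

No convexity is assumed. At inverse temperature $\beta$, that is, for the payoff $\beta f$, any friction above $\beta\|\nabla f\|_\infty$ suffices, even when the spectral gap is exponentially small in $\beta$.

We now turn to global convergence. Among elliptic diffusions on $\Tn$, Theorem~\ref{thm-db} leaves only the preconditioned Langevin dynamics
\begin{equation}\label{eq-precond}
\partial_t\mu_t=\nabla\cdot\bigl(A_t(\nabla\mu_t+\mu_t\nabla V_{\nu_t})\bigr),\qquad
\partial_t\nu_t=\nabla\cdot\bigl(\tilde A_t(\nabla\nu_t+\nu_t\nabla\tilde V_{\mu_t})\bigr).
\end{equation}
Our last theorem gives a single game on which they fail, uniformly in the preconditioners.

\begin{theorem}[Cycling under every preconditioner]\label{thm-global}
For each $n\ge1$ there are a smooth antisymmetric payoff $f$ and constants $c,\beta_0>0$ as follows. For $\beta\ge\beta_0$ there is a nonempty set $\mathcal O_\beta$ of pairs of smooth positive densities, open in the uniform norm, such that every positive classical solution of \eqref{eq-precond} on $[0,\infty)$ with payoff $\beta f$ and initial data in $\mathcal O_\beta$ has no weak limit and satisfies
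\[
W_2(\mu_t,\mu^*)\ge c,\qquad W_2(\nu_t,\nu^*)\ge c\qquad\text{for all }t\ge0,
\]
provided that each matrix $A=A_t(x)$ or $A=\tilde A_t(y)$ obeys
\begin{equation}\label{eq-elliptic}
\xi\cdot A\xi\ge\Lambda^{-1}|\xi|^2,\qquad|A\xi|\le\Lambda|\xi|\qquad(\xi\in\R^n),\qquad\Lambda=e^{\beta/(20n)}.
\end{equation}
\end{theorem}

The matrices need not be symmetric, and no bound on their derivatives is required. They may be chosen with full knowledge of the payoff, the equilibrium and both populations. Some restriction like \eqref{eq-elliptic} is necessary, since a sufficiently large ratio of learning rates gives global convergence \cite{Lu23}.

\begin{corollary}[No globally stable diffusion sampler]\label{cor-nogo}
Consider an elliptic diffusion sampler on $\Tn$, as in Appendix~\ref{app-examples}, with diffusion matrix $a_V$. Suppose that, for some $r$ and every $\varepsilon>0$,
$\|a_V\|_\infty+\|a_V^{-1}\|_\infty\le C_\varepsilon\exp(\varepsilon\|V\|_{C^r})$ for all $V$.
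Then there is a smooth payoff for which either the MNE is exponentially unstable or some solution stays away from it forever.
\end{corollary}

\section{Related work}\label{sec-related}

\paragraph{Single-timescale MFL-DA.}
The local theory of \cite{SSMC} covers $C^2$ payoffs, gives an explicit rate, and extends to the particle system over exponentially long times. The $\chi^2$ analysis of \cite{WC26} covers linearly monotone games, and \cite{AW26} obtains algebraic stability without a spectral gap. All three concern the overdamped Langevin diffusion. Theorem~\ref{thm-db}(i) assumes a smooth payoff and gives no explicit rate. In exchange it applies to every reversible sampler, and part (ii) shows that this class cannot be enlarged when $d=0$.

\paragraph{Global convergence.}
The example of \cite{MPV}, adapted to the torus in \cite{SSMC}, follows a limit cycle of a deterministic descent--ascent flow and relies on the particular dynamics \eqref{eq-mflda}. Our example relies on the ordering of energy barriers, which a preconditioner satisfying \eqref{eq-elliptic} cannot change. By contrast, exact resampling from the Gibbs response, known as the logit or best response dynamics, converges globally in zero-sum games \cite{HS02,LMS}.

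\paragraph{Passivity in population games.}
Fox and Shamma \cite{FS13} used passivity to prove stability of learning in games with finitely many strategies. Converse results are known. In \cite{MS16,PSM18}, the class of games is enlarged to payoffs with their own dynamics. Abdelraouf, Gupta and Shamma \cite{AGS26} destabilize non-passive higher-order replicator dynamics by static, strictly contractive matrix games. These are the closest antecedents of Theorem~\ref{thm-passive}. Our destabilizing game must be static and exactly zero-sum, with both players using the same rule. The main new step is to derive detailed balance and the bound \eqref{eq-noacc} from passivity of a Markov sampler.

\paragraph{Non-reversibility and momentum.}
Acceleration by non-reversible drifts and lifts is studied in \cite{HHS,CLP,CLW,EL}, among many others. For lifts, a square-root speedup is the best possible \cite{CLP,EL}. Positive momentum is known to harm descent--ascent in finite-dimensional bilinear games \cite{Gidel}, and \cite{MS16} observed that a second-order logit dynamics is not passive. Theorem~\ref{thm-noacc} turns such examples into a general obstruction.

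\paragraph{Methods used.}
Lemma~\ref{lem-response} is the classical fluctuation--dissipation relation \cite{Kubo}. The reduction of McKean--Vlasov stability to a Volterra equation follows Cormier \cite{Cormier}, and the passage from linear to nonlinear instability is a bootstrap of the type used by Guo and Strauss \cite{GS}. The indefinite form given by velocity reversal, used in Section~\ref{sec-kinetic}, appears for a single kinetic operator in \cite{HHSj}.

\section{Local stability: proofs of Theorems~\ref{thm-db} and~\ref{thm-noacc}}\label{sec-local}

\subsection{Heuristic explanation of the mechanism}

\noindent\textbf{(1) Phase lag.}
If the potential of a player oscillates slightly, its strategy follows the Gibbs response with a lag. The zero-sum coupling reverses a sign, which accounts for half a period. An oscillation can therefore sustain itself only if the two lags add up to another half period. A reversible sampler is a superposition of pure exponential relaxations, each lagging by less than a quarter period. This explains stability at every coupling strength.

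\medskip\noindent\textbf{(2) Circulation and inertia.}
Either effect pushes the lag beyond a quarter period at some frequency. For example, on the circle take $L_V=\partial_x^2+(b/\pi_V-\partial_xV)\partial_x$, which has constant probability current $b$, and $f=\alpha\cos2\pi(x-y)$. The MNE is uniform. The first Fourier mode of the linearized equation has the exponents
\[
s=-(4\pi^2+2\pi\ii b)(1\pm\ii\alpha/2),
\]
and one of them has positive real part once $|\alpha b|>4\pi$.

\subsection{Linear response and the characteristic equation}

Fix $V$ and write $L,P_t,\pi$ for $L_V,P_t^V,\pi_V$. For complex $h\in C^r(\Tn)$ and $\varphi\in\cB_2$, define the bilinear forms
\[
R_t(h,\varphi)=-\pi(hLP_t\varphi)=-\frac d{dt}\pi(hP_t\varphi),\qquad
\chi_s(h,\varphi)=\int_0^\infty e^{-st}R_t(h,\varphi)\,dt .
\]
Since $LP_t\varphi=P_tL\varphi$ in $L^2(\pi)$, the first is continuous in $t\ge0$. It vanishes if $h$ or $\varphi$ is constant.

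\begin{lemma}[Linear response]\label{lem-response}
For smooth $h$, we have $R_t(h,\varphi)=-\pi(L'[h]P_t\varphi)$. Consequently $|R_t(h,\varphi)|\le Ce^{-\lambda t}\|h\|_{C^r}\|\varphi\|_2$, the form $\chi_s$ is holomorphic in $\Re s>-\lambda$, and $\chi_0(h,\varphi)=\pi(h\varphi)-\pi(h)\pi(\varphi)$.
\end{lemma}

\begin{proof}
By linearity we may take $h$ real. Invariance of $\pi_{V+\varepsilon h}$ gives $\pi(e^{-\varepsilon h}L_{V+\varepsilon h}\psi)=0$ for $\psi\in\cB_2$. Differentiating at $\varepsilon=0$ by (A2) gives $\pi(L'[h]\psi)=\pi(hL\psi)$. Take $\psi=P_t\varphi-\pi(\varphi)$ and use (A1). The bound extends to $h\in C^r$ by density, and the last two claims follow by integration in $t$.
\end{proof}

Given a payoff $f$, let $\chi_s$ and $\tilde\chi_s$ be the forms of the two equilibrium potentials. We call $s$ a \emph{root} if there is a nonzero pair $(h,\tilde h)\in C^r(\Tn;\C)^2$, called a \emph{mode}, with
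\begin{equation}\label{eq-mode}
h(x)=-\tilde\chi_s\bigl(\tilde h,f(x,\cdot)\bigr),\qquad \tilde h(y)=\chi_s\bigl(h,f(\cdot,y)\bigr).
\end{equation}
A mode describes perturbations $e^{st}h$ and $e^{st}\tilde h$ of the two potentials. It is smooth because $f$ is. The following proposition is proved in Appendix~\ref{app-linear}.

\begin{proposition}[Linearization]\label{prop-linear}
If there is no root with $\Re s\ge0$, the MNE is locally exponentially stable. If there is a root with $\Re s>0$, it is exponentially unstable.
\end{proposition}

The next lemma contains the only use of the zero-sum structure in the stability proofs.

\begin{lemma}[Zero-sum cancellation]\label{lem-cancel}
Both components of a mode are nonconstant, and
\[
\Re\chi_s(h,\bar h)+\Re\tilde\chi_s(\tilde h,\bar{\tilde h})=0 .
\]
\end{lemma}

\begin{proof}
If one component is constant, \eqref{eq-mode} shows that the other vanishes, and then that both do. Regard $\ell=\chi_s(h,\cdot)$ and $\tilde\ell=\tilde\chi_s(\tilde h,\cdot)$ as distributions on $\Tn$. Since $f$ is real, \eqref{eq-mode} gives
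\[
\chi_s(h,\bar h)=-(\ell\otimes\bar{\tilde\ell})(f),\qquad
\tilde\chi_s(\tilde h,\bar{\tilde h})=(\bar\ell\otimes\tilde\ell)(f).
\]
The first number is minus the conjugate of the second.
\end{proof}

Unstable games will come from the following construction.

\begin{lemma}[A game with a prescribed root]\label{lem-build}
Fix $V$. Let $a=(a_1,\dots,a_k)$ be real, smooth, linearly independent functions on $\Tn$ with $\pi(a_j)=0$, and put $M_{ij}(s)=\chi_s(a_j,a_i)$. Suppose that $SM(s)c=\ii c$ for a real symmetric matrix $S$ and some $c\in\C^k\setminus\{0\}$. Then the payoff
\[
f(x,y)=V(x)-V(y)+a(x)\cdot Sa(y)
\]
has the equilibrium $(\pi_V,\pi_V)$, and $s$ is a root.
\end{lemma}

\begin{proof}
Against $\pi_V$, the potential of either player is $V$ up to a constant. This identifies the equilibrium and gives $\tilde\chi_s=\chi_s$. Put $\ell=\chi_s(a\cdot c,\cdot)$ and define $h(x)=-\ii\,\ell(f(x,\cdot))$ and $\tilde h(y)=\ell(f(\cdot,y))$. Since $\ell(1)=0$ and $\ell(a)=M(s)c$, we have, up to constants,
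\[
h=-\ii\,a\cdot SM(s)c=a\cdot c,\qquad \tilde h=a\cdot S^{\mathsf T}M(s)c=\ii\,a\cdot c .
\]
Hence $\chi_s(h,\cdot)=\ell$ and $\chi_s(\tilde h,\cdot)=\ii\ell$, and the definitions of $h,\tilde h$ become \eqref{eq-mode}.
\end{proof}

\subsection{From passivity to detailed balance}

We call $L_V$ \emph{passive} if $\Re\chi_s(h,\bar h)\ge0$ for all $\Re s\ge0$ and $h\in C^\infty(\Tn;\C)$. It is \emph{strictly passive} if the inequality is strict for nonconstant $h$.

\begin{theorem}[Passivity criterion]\label{thm-passive}
Consider a sampler with $d\ge0$. If every $L_V$ is strictly passive, the MNE is locally exponentially stable for every smooth payoff. If some $L_V$ is not passive, the MNE is exponentially unstable for a payoff as in Lemma~\ref{lem-build} with $k=2$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem-cancel} and Proposition~\ref{prop-linear}.

For the second, suppose that $\Re\chi_{s_1}(h,\bar h)<0$ with $\Re s_1\ge0$. Choose real smooth $a_1,a_2$, centered and orthonormal in $L^2(\pi)$, such that $h-\pi(h)=a\cdot c_1$ for some $c_1\in\C^2$. Then $\Re c_1^*M(s_1)c_1<0$, while $M(0)=I$ by Lemma~\ref{lem-response}. The zeros of $\det M$ are therefore isolated, and
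\[
\Omega=\{s:\Re s>0,\ \det M(s)\ne0\}
\]
is connected. Moving $s_1$ slightly, we may assume $s_1\in\Omega$.

The vector $u=M(s_1)c_1$ satisfies $\Re u^*M(s_1)^{-1}u<0$. Moving $u$ slightly, we may also assume that $\Re u$ and $\Im u$ form a basis of $\R^2$. The continuous function $s\mapsto\Re u^*M(s)^{-1}u$ is negative at $s_1$ and positive near $0$, so it vanishes at some $s\in\Omega$.

Put $c=M(s)^{-1}u$, and let $S$ be the unique real matrix with $Su=\ii c$. The number $u^*Su=\ii u^*c$ is real, which means $\Re u\cdot S\Im u=\Im u\cdot S\Re u$. Thus $S$ is symmetric. By Lemma~\ref{lem-build}, $s$ is a root for the corresponding payoff, and Proposition~\ref{prop-linear} applies.
\end{proof}

Passivity says that the response $R_t$ is a positive definite function of time. Both Theorem~\ref{thm-db}(ii) and Theorem~\ref{thm-noacc} come from its behavior at $t=0$.

\begin{lemma}[Positive definite response]\label{lem-bochner}
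If $L_V$ is passive, then for every $h\in C^\infty(\Tn;\C)$ the number $R_0(h,\bar h)$ is real, and $|R_t(h,\bar h)|\le R_0(h,\bar h)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $t>0$ set $\phi(t)=R_t(h,\bar h)$ and $\phi(-t)=\overline{\phi(t)}$. This function is bounded and integrable, and
\[
\hat\phi(\omega)=\int_\R e^{-\ii\omega t}\phi(t)\,dt=2\Re\chi_{\ii\omega}(h,\bar h)\ge0 .
\]
By Fubini's theorem, $\int\hat\phi(\omega)e^{-\varepsilon\omega^2}d\omega\le2\pi\|\phi\|_\infty$. Monotone convergence gives $\hat\phi\in L^1$. Hence $\phi$ agrees almost everywhere with the continuous function $(2\pi)^{-1}\int e^{\ii\omega t}\hat\phi(\omega)\,d\omega$, and by continuity it does so at every $t>0$. Letting $t\downarrow0$ gives $R_0(h,\bar h)=(2\pi)^{-1}\int\hat\phi$, which is real and dominates $|\phi(t)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-db}]
Here $\cB_2=C^2(\Tn)$. It is dense in $L^2(\pi)$ and invariant under $P_t$, so it is a core for the generator.

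(i) If $L$ is symmetric, the generator is self-adjoint. Let $\Sigma_h$ be the spectral measure of $-L$ associated with $h$. Then $R_t(h,\bar h)=\int\ell e^{-\ell t}\,\Sigma_h(d\ell)$, and
\[
\chi_s(h,\bar h)=\int_{(0,\infty)}\frac{\ell}{s+\ell}\,\Sigma_h(d\ell),\qquad\Re s\ge0 .
\]
The integrand has positive real part. If $\Sigma_h((0,\infty))=0$, then $P_th=h$, and $h$ is constant by (A1). So $L$ is strictly passive, and Theorem~\ref{thm-passive} applies.

(ii) By Theorem~\ref{thm-passive}, it suffices to show that a passive $L$ is symmetric. For real smooth $a,b$ and $h=a+\ii b$, Lemma~\ref{lem-bochner} gives
\[
0=\Im R_0(h,\bar h)=\pi(aLb)-\pi(bLa).
\]
This extends to $a,b\in C^2$, because $L:C^2\to L^2(\pi)$ is bounded by the closed graph theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-noacc}]
By Theorem~\ref{thm-passive}, every $L_V$ is passive. Lemma~\ref{lem-bochner} then gives
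\[
-\frac d{dt}\Cov\bigl(h(X_0),h(X_t)\bigr)=R_t(h,h)\le R_0(h,h)=\cE_V(h),
\]
and \eqref{eq-noacc} follows. The covariance tends to zero by (A1), so $\cE_V(h)>0$ unless $h$ is constant. Finally, let $h$ be an eigenfunction of the Langevin generator for its gap $\lambda_V$, with unit variance. If $\cE_V(h)\le\pi_V(|\nabla h|^2)=\lambda_V$ and $\|P_t^V-\pi_V\|\le\frac12$, then \eqref{eq-noacc} gives $\frac12\ge1-\lambda_Vt$.
\end{proof}

\section{The friction threshold: proof of Theorem~\ref{thm-kinetic}}\label{sec-kinetic}

The kinetic sampler is not passive, but it satisfies detailed balance up to the velocity reversal $J\varphi(x,v)=\varphi(x,-v)$: its adjoint in $L^2(\pi)$ is $L^\dagger=JLJ$. We show that this symmetry forces an undamped oscillation to keep at least half of its energy in the part that is odd in $v$. Friction acts directly on that part.

\begin{proof}[Proof of stability]
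Let $\gamma>\kappa=\kappa(f)$. Suppose that $s=\sigma+\ii\omega$ is a root with $\sigma\ge0$ and mode $(h,\tilde h)$. By Proposition~\ref{prop-linear}, it suffices to reach a contradiction. We write $\langle\varphi,\psi\rangle=\pi(\varphi\bar\psi)$ and $\|\cdot\|$ for the associated norm, with $\tilde\pi$ in place of $\pi$ for the second player.

\smallskip\noindent\emph{Step 1. The density perturbation.}
The function $L^\dagger h=-v\cdot\nabla h$ belongs to $\cB_4$ and has mean zero. By (A1) and $P_t^\dagger=JP_tJ$, the integral
\[
g=\int_0^\infty e^{-st}P_t^\dagger L^\dagger h\,dt
\]
converges in $\cB_4$. It satisfies $\pi(g\varphi)=-\chi_s(h,\varphi)$, $\pi(g)=0$, and
\begin{equation}\label{eq-eigen}
sg=L^\dagger(g+h).
\end{equation}
Define $\tilde g$ in the same way. Then \eqref{eq-mode} reads
\begin{equation}\label{eq-hg}
h(x)=\tilde\pi\bigl(\tilde g\,f(x,\cdot)\bigr),\qquad\tilde h(y)=-\pi\bigl(g\,f(\cdot,y)\bigr).
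\end{equation}
In particular, $(g,\tilde g)\ne0$. By Lemma~\ref{lem-cancel}, $\langle g,h\rangle+\langle\tilde g,\tilde h\rangle=\ii\zeta$ for a real number $\zeta$.

\smallskip\noindent\emph{Step 2. Three energy relations.}
Let $g_\pm=(g\pm Jg)/2$ and set
\[
N_\pm=\|g_\pm\|^2+\|\tilde g_\pm\|^2,\qquad\Gamma=\|\nabla_vg\|^2+\|\nabla_v\tilde g\|^2 .
\]
The Gaussian Poincar\'e inequality in $v$ gives $\Gamma\ge N_-$. For $\varphi\in\cB_2$, integration by parts gives $\Re\langle L^\dagger\varphi,\varphi\rangle=-\gamma\|\nabla_v\varphi\|^2$. Moreover, $\langle L^\dagger\varphi,J\varphi\rangle$ is real, because $JL^\dagger=LJ$ is symmetric.

Pair \eqref{eq-eigen} with $g+h$, take real parts, and add the same identity for the second player:
\begin{equation}\label{eq-en1}
\sigma(N_++N_-)+\gamma\Gamma=\omega\zeta .
\end{equation}
Next pair it with $J(g+h)=Jg+h$ and take imaginary parts:
\begin{equation}\label{eq-en2}
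\omega(N_+-N_-)+\sigma\zeta=0 .
\end{equation}
Finally, pair it with $g$. This gives $\sigma\|g\|^2+\gamma\|\nabla_vg\|^2=-\Re\langle v\cdot\nabla h,g_-\rangle\le\|\nabla h\|\,\|g_-\|$. Only the velocity average of $\tilde g$ enters \eqref{eq-hg}, so $\|\nabla h\|\le\kappa\|\tilde g_+\|$, and similarly $\|\nabla\tilde h\|\le\kappa\|g_+\|$. Summing over the players,
\begin{equation}\label{eq-en3}
\gamma N_-\le\gamma\Gamma\le\kappa\sqrt{N_+N_-}.
\end{equation}

\smallskip\noindent\emph{Step 3. Conclusion.}
If $\omega\ne0$, then \eqref{eq-en1} and \eqref{eq-en2} give $\omega^2(N_--N_+)=\sigma\omega\zeta\ge0$. Thus $N_+\le N_-$, and \eqref{eq-en3} gives $\gamma N_-\le\kappa N_-$. Hence $N_-=N_+=0$, a contradiction.

If $\omega=0$, then \eqref{eq-en1} gives $\Gamma=0$, so $g$ depends only on $x$. Equation \eqref{eq-eigen} becomes $sg=-v\cdot\nabla(g+h)$, which forces $g+h$ to be constant. Then $\langle g,h\rangle=-\|g\|^2$, and likewise $\langle\tilde g,\tilde h\rangle=-\|\tilde g\|^2$. Their sum is purely imaginary, so again $g=\tilde g=0$.
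\end{proof}

\begin{proof}[Proof of sharpness]
Let $V_0\ge0$ be smooth and even, vanish only at $0$, and equal $|x|^2/2$ near $0$. Let $a$ be smooth, odd, and equal to $x_1$ near $0$. Take $V=\ell V_0$ with $\ell\to\infty$. Then $\pi(a)=0$, and Laplace's method gives $\|\nabla a\|\to1$ and $\sqrt\ell\,\|a\|\to1$. With $Q(s)=s^2+\gamma s+\ell$, a direct computation gives
\[
(s-L)\bigl((s+\gamma)a+v\cdot\nabla a\bigr)=Q(s)a+\varrho,\qquad
\varrho=\nabla V\cdot\nabla a-\ell a-v\cdot\nabla^2a\,v .
\]
The remainder $\varrho$ vanishes for $x$ in a fixed neighborhood of $0$, so $\|\varrho\|=O(e^{-c\ell})$ for some $c>0$.

Fix $\sigma=\varepsilon/4$. On the line $\Re s=\sigma$ we have $\|(s-L)^{-1}\|\le1/\sigma$ and $\chi_s(a,a)=\pi\bigl((v\cdot\nabla a)(s-L)^{-1}a\bigr)$. Therefore, uniformly on this line,
\[
Q(s)\chi_s(a,a)=\|\nabla a\|^2+O(e^{-c\ell}).
\]
On the segment $s=\sigma+\ii\omega$, $|\omega-\sqrt\ell|\le1$, it follows that $1/\chi_s(a,a)=Q(s)/\|\nabla a\|^2+o(1)$. Along this segment, $\Re Q$ runs from $2\sqrt\ell+O(1)$ to $-2\sqrt\ell+O(1)$, and $\Im Q=(\gamma+2\sigma)\omega$. Hence, at some point of it,
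\[
1/\chi_s(a,a)=\ii\alpha,\qquad\alpha=(\gamma+2\sigma+o(1))\sqrt\ell\in\R .
\]
By Lemma~\ref{lem-build} with $k=1$ and $S=-\alpha$, this $s$ is a root for $f=V(x)-V(y)-\alpha a(x)a(y)$. The MNE is exponentially unstable by Proposition~\ref{prop-linear}, and $\kappa(f)=\alpha\|a\|\,\|\nabla a\|\to\gamma+\varepsilon/2$.
\end{proof}

\section{Global obstruction: proof of Theorem~\ref{thm-global}}\label{sec-global}

We embed rock--paper--scissors in three deep wells separated by high gates. The opponent's position controls the heights of the gates. When both populations move from one well to the next, each lowers the gate that the other is crossing. The following gate remains harder to cross until the move is complete. Very little mass sits on the gates, so the reaction on the opponent, which the zero-sum structure imposes, is negligible. The notation of this section is independent of the two preceding ones.

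\subsection{The game and local equilibrium in the wells}

The functions that define the game depend only on the first coordinate, and we identify an arc of the circle with its product with $\mathbb T^{n-1}$. The densities and preconditioners may depend on all coordinates. Indices are in $\Z/3\Z$. Define the floors, valleys, basins and gates by
\[
Z_i=\bigl\{|x-\tfrac i3|\le\tfrac1{30}\bigr\},\quad
U_i=\bigl\{|x-\tfrac i3|\le\tfrac2{30}\bigr\},\quad
\Omega_i=\bigl\{|x-\tfrac i3|\le\tfrac7{30}\bigr\},\quad
G_i=\Omega_i\cap\Omega_{i+1}.
\]
Let $\cH$ be the closure of the complement of the valleys, and put
\[
(e_0,e_1,e_2)=(0,-2,2),\qquad(g_0,g_1,g_2)=(1,4,2).
\]
Note that $e_{-i}=-e_i$ and $g_i\ge\max(e_i,e_{i+1})$. Choose the following smooth functions.
\begin{itemize}
\item $\theta_i=\theta_0(\cdot-i/3)$ is a nonnegative partition of unity with $\supp\theta_i\subset\Omega_i$.
\item $\Phi$ is a nondecreasing function of the distance to $\{0,\frac13,\frac23\}$, equal to $0$ on the floors and to $100$ on $\cH$.
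\item $\Psi_0$ equals $e_i$ on $U_i$ and $g_i$ on $G_i$, and is monotone on each remaining arc. We set $\Psi_j=\Psi_0(\cdot-j/3)$.
\end{itemize}
The functions $\Xi_j=\Psi_j-\sum_ie_{i-j}\theta_i$ are supported in $\cH$, and $|\Xi_j|\le6$. The payoff is
\begin{equation}\label{eq-game}
f(x,y)=\Phi(x)-\Phi(y)+\sum_{i,j}e_{i-j}\theta_i(x)\theta_j(y)+\sum_j\bigl(\Xi_j(x)\theta_j(y)-\theta_j(x)\Xi_j(y)\bigr).
\end{equation}
It is antisymmetric, so every estimate for one player also holds for the other. It is invariant under a simultaneous rotation by $1/3$. By uniqueness, the MNE of $\beta f$ satisfies $\mu^*(\theta_i)=\nu^*(\theta_i)=1/3$.

From now on $\beta$ is large and $\delta=\Lambda^{-3}$. Constants do not depend on $\beta$, time or the preconditioners. We usually omit the time variable. Put $p_i=\mu(\theta_i)$ and $q_i=\nu(\theta_i)$. Up to a constant, the potential of the first player is
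\begin{equation}\label{eq-potential}
V=\beta\Bigl(\Phi+\sum_jq_j\Psi_j-\sum_j\nu(\Xi_j)\theta_j\Bigr),\qquad|V-\beta\Phi|\le10\beta .
\end{equation}
With $\rho=e^{-V}$ and $u=\mu/\rho$, equation \eqref{eq-precond} becomes
\begin{equation}\label{eq-u}
\partial_t\mu=\nabla\cdot(\rho A\nabla u).
\end{equation}
The weight $\rho$ has a constant value $\rho_i\in[e^{-10\beta},e^{10\beta}]$ on $Z_i$, and $\rho\le e^{-90\beta}$ on $\cH$. We also regard $\rho$ as a measure. Since $|Z_i|=1/15$, the averages $u_i=p_i/\rho(\theta_i)$ satisfy $\rho_iu_i\le15$. The distance from equilibrium within the wells is measured by
\[
Y=\sum_i\int\theta_i\rho\,(u-u_i)^2=\int\frac{\mu^2}\rho-\sum_i\frac{p_i^2}{\rho(\theta_i)},\qquad\cY=Y+\tilde Y .
\]

\begin{lemma}[Local equilibrium]\label{lem-localeq}
If $\cY<e^{-40\beta}$ at some time, this remains true at all later times. Whenever $\cY\le e^{-40\beta}$,
\begin{equation}\label{eq-small}
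\mu(\cH)\le Ce^{-45\beta},\qquad\mu\bigl(\Omega_i\cap\{\rho_iu>36\}\bigr)\le Ce^{-30\beta},
\end{equation}
and, with $\bar\varphi_i$ the Lebesgue average of $\varphi\in H^1$ over $Z_i$,
\begin{equation}\label{eq-poincare}
\int_{\Omega_i}\rho\,|\varphi-\bar\varphi_i|^2\le C\int_{\Omega_i}\rho\,|\nabla\varphi|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Assume $\cY\le e^{-40\beta}$. By Cauchy--Schwarz, $\mu(\cH)\le\sum_i\bigl(u_i\rho(\cH)+\sqrt{Y\rho(\cH)}\bigr)\le Ce^{-45\beta}$. Where $\rho_iu>36$ we have $\rho_iu\le(\rho_iu-\rho_iu_i)^2$, so $\int\theta_i\mu\,\mathbf 1_{\{\rho_iu>36\}}\le\rho_iY\le e^{-30\beta}$. Since $\theta_i=1$ on $\Omega_i\setminus\cH$, this proves \eqref{eq-small}.

In particular $\beta|\nu(\Xi_j)|\le1$, so $\rho$ is within a bounded factor of
\begin{equation}\label{eq-rhobar}
\bar\rho=\exp\Bigl(-\beta\Phi-\beta\sum_jq_j\Psi_j\Bigr).
\end{equation}
On $\Omega_i$, this weight is constant on the floor and nonincreasing away from it. If $x=(x_1,x')\in\Omega_i$ and $y=(y_1,x')\in Z_i$, then $\bar\rho\ge\bar\rho(x)$ on the segment of $\Omega_i$ joining them. Hence
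\[
\bar\rho(x)|\varphi(x)-\bar\varphi_i|^2\le2\int_{[x,y]}\bar\rho\,|\partial_1\varphi|^2+2\bar\rho(y)|\varphi(y)-\bar\varphi_i|^2 .
\]
Integrating in $x$ and $y_1$, and using the ordinary Poincar\'e inequality on $Z_i$, gives \eqref{eq-poincare}.

It remains to prove invariance. Put $D=\int\rho|\nabla u|^2$ and $\cD=D+\tilde D$. By \eqref{eq-poincare}, $\cY\le C\cD$. The gradients of $\theta_j$ and $\Xi_j$ are supported in $\cH$. Thus \eqref{eq-u} and \eqref{eq-elliptic} bound $|\dot p_j|$ and $|\frac d{dt}\mu(\Xi_j)|$ by $C\Lambda e^{-45\beta}\sqrt D$. With \eqref{eq-potential}, we get
\[
|\dot p_j|+\|\partial_tV\|_\infty\le e^{-44\beta}\sqrt\cD .
\]
Differentiating the second expression for $Y$ gives
\[
\dot Y=-2\int\rho\,\nabla u\cdot A\nabla u+\int\rho\Bigl(u^2-\sum_i\theta_iu_i^2\Bigr)\partial_tV-2\sum_iu_i\dot p_i .
\]
Here $u_i\le15e^{10\beta}$ and $\int\rho u^2=Y+\sum_ip_iu_i\le Ce^{10\beta}$. Therefore
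\[
\dot\cY\le-2\Lambda^{-1}\cD+Ce^{-34\beta}\sqrt\cD .
\]
When $\cY=e^{-40\beta}$ we have $\sqrt\cD\ge C^{-1}e^{-20\beta}$, and the right side is negative. So $\cY$ cannot reach this level from below.
\end{proof}

\subsection{From one well to the next}

\begin{proposition}[One stage]\label{prop-stage}
Suppose that $\cY<e^{-40\beta}$ and $p_2+q_2\le\delta$ at time $t_0$. Then there is a finite $t_1\ge t_0$ such that $p_0+q_0\le\delta$ at time $t_1$, and $p_2+q_2\le2\delta$ on $[t_0,t_1]$.
\end{proposition}

\begin{proof}
Let $t_1\in[t_0,\infty]$ be the first time at which $p_0+q_0\le\delta$ or $p_2+q_2\ge2\delta$. We work on $[t_0,t_1)$, where Lemma~\ref{lem-localeq} applies. Put
\[
I=\int\rho\,|\nabla\sqrt u|^2,\qquad\cI=I+\tilde I .
\]
Since $\rho|\nabla u|=2\sqrt\mu\,\sqrt\rho\,|\nabla\sqrt u|$, every measurable set $B$ satisfies
\begin{equation}\label{eq-flux}
\int_B|\rho A\nabla u|\le2\Lambda\sqrt{\mu(B)\,I}.
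\end{equation}

\smallskip\noindent\emph{Step 1. Crossing rates.}
For a gate $G\subset\Omega_i$, let $k(i,G)=\rho(G)/\rho_i$. By \eqref{eq-rhobar}, $\rho$ is constant on each gate up to a bounded factor. Since $\beta q_2\le1$, replacing $q$ by $(q_0,1-q_0,0)$ also changes $\bar\rho$ by a bounded factor. After this replacement, $\sum_jq_j\Psi_j$ takes the values
\[
2-2q_0\ \text{on }Z_0,\quad-2q_0\ \text{on }Z_1,\quad2-q_0\ \text{on }G_0,\quad1+3q_0\ \text{on }G_1,\quad4-2q_0\ \text{on }G_2 .
\]
Writing $\asymp$ for equality up to bounded factors, we obtain
\begin{align*}
k(0,G_0)&\asymp e^{-\beta(100+q_0)},& k(1,G_0)&\asymp e^{-\beta(102+q_0)},\\
k(1,G_1)&\asymp e^{-\beta(101+5q_0)},& k(0,G_2)&\asymp e^{-102\beta}.
\end{align*}
Set $k=e^{-\beta(100+\min(p_0,q_0))}$. The last three rates are at most $Ce^{-\beta}k$.

We claim that
\begin{equation}\label{eq-progress}
\delta k\le C\cI .
\end{equation}
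By symmetry, assume $p_0\ge q_0$. Then $p_0\ge\delta/2$ and $k\asymp k(0,G_0)$. Let $b_i$ be the average of $\sqrt u$ over $Z_i$. Jensen's inequality and \eqref{eq-poincare} give
\begin{equation}\label{eq-bi}
\rho_ib_i^2\le15,\qquad\int_{\Omega_i}\rho\,(\sqrt u-b_i)^2\le CI .
\end{equation}
Hence $p_0\le C(\rho_0b_0^2+I)$. Since $G_0\subset\Omega_0\cap\Omega_1$, also $\rho(G_0)(b_0-b_1)^2\le CI$. It follows that
\[
\delta/2\le p_0\le C(\rho_0/\rho_1+I/k)\le C(e^{-2\beta}+I/k),
\]
which proves \eqref{eq-progress} because $e^{-2\beta}=o(\delta)$. Consequently, for both players,
\begin{equation}\label{eq-leakrates}
k(1,G_0)+k(1,G_1)+k(0,G_2)\le Ce^{-\beta}\delta^{-1}\cI .
\end{equation}
By \eqref{eq-bi}, $\mu(G)\le C(k(i,G)+I)$ for either well $i$ adjacent to $G$. Since $\delta\ge e^{-\beta}$, \eqref{eq-leakrates} shows that every gate has mass at most $C\cI$. The gradients of the $\theta_i$ are supported on the gates, so \eqref{eq-flux} gives
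\begin{equation}\label{eq-speed}
|\dot p_i|+|\dot q_i|\le C\Lambda\cI .
\end{equation}

\smallskip\noindent\emph{Step 2. Total dissipation.}
The game restricted to two wells is separable, so there is an approximate free energy during a stage. Eliminating $p_1$ and $q_1$, we have
\[
\sum_{i,j}e_{i-j}p_iq_j=2(p_0-q_0)-2(p_2-q_2)-6(p_0q_2-p_2q_0).
\]
Differentiating in $p$ alone gives
\[
\sum_{i,j}e_{i-j}\dot p_iq_j=\frac d{dt}(2p_0-2p_2+6p_2q_0)-6(\dot p_0q_2+p_2\dot q_0).
\]
Define
\[
\cF=\int\mu\log\mu+\beta\Bigl(\mu(\Phi)+2p_0-2p_2+6p_2q_0+\sum_jq_j\mu(\Xi_j)\Bigr).
\]
Using $\log u=\log\mu+V$ and \eqref{eq-potential}, we find
\[
\dot\cF=\int\log u\;\partial_t\mu+\beta\Bigl(6\dot p_0q_2+6p_2\dot q_0+\sum_j\bigl(\dot q_j\mu(\Xi_j)+\dot p_j\nu(\Xi_j)\bigr)\Bigr).
\]
The first term is at most $-4I/\Lambda$. The second is at most $C\beta\delta\Lambda\cI$, by \eqref{eq-speed} and \eqref{eq-small}. Since $\beta\delta\Lambda^2\to0$,
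\[
\frac d{dt}(\cF+\tilde\cF)\le-\cI/\Lambda .
\]
Also $|\cF|\le C\beta$, because $0\le\int\mu\log\mu\le\log\int\mu^2$ and $\int\mu^2\le e^{10\beta}\int\rho u^2\le Ce^{20\beta}$. Therefore
\begin{equation}\label{eq-dissipation}
\int_{t_0}^{t_1}\cI\,dt\le C\beta\Lambda .
\end{equation}
By \eqref{eq-progress}, $\cI\ge C^{-1}\delta e^{-101\beta}$. Hence $t_1<\infty$.

\smallskip\noindent\emph{Step 3. Leakage into the third well.}
The bound \eqref{eq-speed} is too weak to control the growth of $p_2$. We improve it by a truncation of De Giorgi type, which also counts the excess mass on the slopes leading to well $2$.

For $i\in\{0,1\}$, let $G^i$ be the gate between wells $i$ and $2$, so that $G^0=G_2$ and $G^1=G_1$. The set $\Omega_i\setminus Z_i$ consists of two arcs. Choose a smooth $\eta_i$ with $0\le\eta_i\le\theta_i$, equal to $\theta_i$ on the arc containing $G^i$ and to $0$ on the other. Let $\psi$ be smooth and convex, with $\psi=0$ on $[0,144]$ and $\psi'=1$ on $[288,\infty)$. Set
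\[
\sigma_i=\rho/\rho_i,\qquad v_i=\mu/\sigma_i=\rho_iu,\qquad Q=p_2+\sum_{i=0,1}\int\eta_i\,\sigma_i\,\psi(v_i).
\]
Since $0\le\sigma_i\psi(v_i)\le\mu\mathbf 1_{\{v_i>144\}}$, \eqref{eq-small} gives
\begin{equation}\label{eq-Qp}
p_2\le Q\le p_2+Ce^{-30\beta}.
\end{equation}
On $G^i$ we have $\nabla\eta_i=-\nabla\theta_2$. Differentiating and using \eqref{eq-u}, we get
\begin{align*}
\dot Q=\sum_{i=0,1}\Bigl[&-\int\eta_i\psi''(v_i)\,\rho_i\rho\,\nabla u\cdot A\nabla u
-\int_{G^i}\bigl(1-\psi'(v_i)\bigr)\nabla\theta_2\cdot\rho A\nabla u\\
&-\int_{Z_i}\psi'(v_i)\nabla\eta_i\cdot\rho A\nabla u
+\int\eta_i\bigl(\psi(v_i)-v_i\psi'(v_i)\bigr)\partial_t\sigma_i\Bigr].
\end{align*}
The first term is nonpositive. To estimate the others, put $\varepsilon=(e^{-\beta}/\delta)^{1/2}$. By \eqref{eq-leakrates},
\begin{equation}\label{eq-sigma}
\sigma_i\le C\varepsilon^2\cI\quad\text{on }G^i .
\end{equation}

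The second integrand vanishes unless $\mu\le288\sigma_i$. By \eqref{eq-flux} and \eqref{eq-sigma}, this term is at most $C\Lambda\varepsilon\cI$.

For the third term, note that $v_i=\mu$ on $Z_i$, and let $\varphi=(\sqrt\mu-6)_+$ there. Then $\int_{Z_i}|\nabla\varphi|^2\le I$, and $\{\varphi>0\}$ has Lebesgue measure at most $Ce^{-30\beta}$ by \eqref{eq-small}. H\"older's inequality and the embedding $H^1(Z_i)\subset L^{2+2/n}(Z_i)$ give
\[
\int_{Z_i}\varphi^2\le Ce^{-30\beta/(n+1)}\Bigl(I+\int_{Z_i}\varphi^2\Bigr),
\]
and the last integral can be absorbed on the left. Where $\mu>144$ we have $\mu\le4\varphi^2$. By \eqref{eq-flux}, the third term is at most $C\Lambda e^{-15\beta/(n+1)}I$.

In the fourth term, $\psi(v)-v\psi'(v)$ is bounded. On $U_i$ we have $\sigma_i=e^{-\beta\Phi}$, which does not depend on time. On the rest of $\supp\eta_i$ we have $\sigma_i\le e^{-80\beta}$ and, by \eqref{eq-potential},
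\[
|\partial_t\sigma_i|\le C\beta\sigma_i\sum_j\Bigl(|\dot q_j|+\mathbf 1_{G^i}\Bigl|\frac d{dt}\nu(\Xi_j)\Bigr|\Bigr).
\]
We bound $\dot q_j$ by \eqref{eq-speed}. By \eqref{eq-flux}, $|\frac d{dt}\nu(\Xi_j)|\le C\Lambda\sqrt\cI$, while $\sigma_i\le\sqrt{\sigma_i}\le C\varepsilon\sqrt\cI$ on $G^i$. The fourth term is thus at most $C\beta\Lambda\varepsilon\cI$.

\smallskip\noindent\emph{Step 4. End of the stage.}
Integrate these bounds, using \eqref{eq-dissipation} and \eqref{eq-Qp}. For $t\in[t_0,t_1]$,
\[
p_2(t)-p_2(t_0)\le C\beta^2\Lambda^2\bigl(\Lambda^{3/2}e^{-\beta/2}+e^{-15\beta/(n+1)}\bigr)+Ce^{-30\beta}.
\]
Since $\Lambda=e^{\beta/(20n)}$, the right side is $o(\Lambda^{-3})=o(\delta)$. The same holds for $q_2$. Thus $p_2+q_2<2\delta$ at time $t_1$, and the definition of $t_1$ gives $p_0+q_0\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-global}]
Let $\mathcal O_\beta$ consist of the pairs of smooth positive probability densities with $\cY<e^{-40\beta}$ and $p_2+q_2<\delta$. Both conditions are open in the uniform norm. To see that they can be met, take $\mu=\nu\propto\zeta e^{-\beta\Phi}$, where $0\le\zeta\le1$ is smooth, supported in $U_0$, and equal to $1$ on $U_0\cap\{\Phi\le99\}$. Then $p_2=q_2=0$. The function $u$ vanishes on $\Omega_1\cup\Omega_2$, is at most $15e^{10\beta}$, and is constant on $\Omega_0\cap\{\Phi\le99\}$. So $Y\le Ce^{20\beta}e^{-89\beta}$. Mixing with a small multiple of the uniform density makes the densities positive.

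Start from $\mathcal O_\beta$ and apply Proposition~\ref{prop-stage} repeatedly, rotating the indices each time. We obtain times $0=t_0\le t_1\le\cdots$ such that $p_{j-1}+q_{j-1}$ is at most $\delta$ at time $t_j$, and at most $2\delta$ on $[t_j,t_{j+1}]$. If the $t_j$ had a finite limit, all three sums $p_i+q_i$ would be at most $\delta$ there. This is impossible, since they add up to $2$. Hence $t_j\to\infty$. The same argument shows that $(\mu_t,\nu_t)$ has no weak limit.

At every time there is thus an index $i$ with $p_i,q_i\le2\delta$, whereas $\mu^*(\theta_i)=\nu^*(\theta_i)=1/3$. Both $W_2(\mu_t,\mu^*)$ and $W_2(\nu_t,\nu^*)$ are therefore at least $(\frac13-2\delta)/\|\nabla\theta_0\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-nogo}]
If some $L_V$ is not symmetric, apply Theorem~\ref{thm-db}(ii). Otherwise, $L_V-e^V\nabla\cdot(e^{-V}a_V\nabla\,\cdot\,)$ is a vector field that preserves $\pi_V$. It is therefore antisymmetric as well as symmetric, and vanishes. So \eqref{eq-main} has the form \eqref{eq-precond}. For the payoff $\beta f$ of Theorem~\ref{thm-global}, all potentials have $C^r$ norm at most $C\beta$, and \eqref{eq-elliptic} holds for large $\beta$. Solutions with smooth positive initial data are positive and classical, so Theorem~\ref{thm-global} applies.
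\end{proof}

\section{Conclusion}\label{sec-conclusion}

The local stability of MFL-DA in every game is a consequence of detailed balance, and among samplers on the strategy space it is equivalent to it. A sampler that gains more than a constant factor over the Langevin diffusion at equal noise level is unstable in some game. For the kinetic Langevin sampler, friction above the coupling constant $\kappa(f)$ restores stability, and this bound cannot be lowered. The failure of global convergence, on the other hand, persists under all preconditioners in an exponentially wide range.

\paragraph{Other dynamics.}
Our results concern the mean-field equations. We have not proved the analogue of the particle estimate of \cite{SSMC} for general samplers, nor verified (A1) for piecewise deterministic ones. We also assumed that the equilibrium law of the auxiliary variable does not depend on the potential. This excludes methods that store past gradients, such as optimistic descent--ascent. Whether these can combine acceleration with stability in every game is not decided by Theorem~\ref{thm-noacc}.

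\begin{thebibliography}{99}\small
\bibitem{AGS26} H.~Abdelraouf, V.~Gupta, and J.~S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.
\bibitem{AW26} J.~An and L.~Wang. Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528, 2026.
\bibitem{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.
\bibitem{CLP} F.~Chen, L.~Lov\'asz, and I.~Pak. Lifting Markov chains to speed up mixing. In \emph{STOC}, 1999.
\bibitem{Cormier} Q.~Cormier. On the stability of the invariant probability measures of McKean--Vlasov equations. arXiv:2201.11612, 2022.
\bibitem{DE20} C.~Domingo-Enrich, S.~Jelassi, A.~Mensch, G.~Rotskoff, and J.~Bruna. A mean-field analysis of two-player zero-sum games. In \emph{NeurIPS}, 2020.
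\bibitem{EL} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.
\bibitem{FS13} M.~J. Fox and J.~S. Shamma. Population games, stable games, and passivity. \emph{Games}, 4:561--583, 2013.
\bibitem{Gidel} G.~Gidel et al. Negative momentum for improved game dynamics. In \emph{AISTATS}, 2019.
\bibitem{Grip} G.~Gripenberg. Asymptotic behaviour of resolvents of abstract Volterra equations. \emph{J. Math. Anal. Appl.}, 122, 1987.
\bibitem{GW} A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations}, 253, 2012.
\bibitem{GS} Y.~Guo and W.~A. Strauss. Instability of periodic BGK equilibria. \emph{Comm. Pure Appl. Math.}, 48, 1995.
\bibitem{HHSj} F.~H\'erau, M.~Hitrik, and J.~Sj\"ostrand. Tunnel effect and symmetries for Kramers--Fokker--Planck type operators. \emph{J. Inst. Math. Jussieu}, 10, 2011.
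\bibitem{HS02} J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70, 2002.
\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem{Kubo} R.~Kubo. The fluctuation-dissipation theorem. \emph{Rep. Prog. Phys.}, 29, 1966.
\bibitem{LMS} R.-A. Lascu, M.~B. Majka, and \L.~Szpruch. Entropic mean-field min-max problems via best response flow. \emph{Appl. Math. Optim.}, 2025.
\bibitem{LS} T.~Leli\`evre and G.~Stoltz. Partial differential equations and stochastic methods in molecular dynamics. \emph{Acta Numer.}, 25, 2016.
\bibitem{Lu23} Y.~Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. In \emph{ICML}, 2023.
\bibitem{MS16} M.~A. Mabrok and J.~S. Shamma. Passivity analysis of higher order evolutionary dynamics and population games. arXiv:1609.04952, 2016.
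\bibitem{MSH} J.~C. Mattingly, A.~M. Stuart, and D.~J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.}, 101, 2002.
\bibitem{MPV} J.-C. Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
\bibitem{PSM18} S.~Park, J.~S. Shamma, and N.~C. Martins. Passivity and evolutionary game dynamics. arXiv:1803.07744, 2018.
\bibitem{Pruss} J.~Pr\"uss. \emph{Evolutionary Integral Equations and Applications}. Birkh\"auser, 1993.
\bibitem{SSMC} G.~Seo, M.~Shin, P.~Monmarch\'e, and B.~Choi. Local exponential stability of mean-field Langevin descent--ascent and associated particle system. arXiv:2602.01564, 2026.
\bibitem{WC24} G.~Wang and L.~Chizat. Open problem: Convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games. In \emph{COLT}, 2024.
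\bibitem{WC26} G.~Wang and L.~Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.
\end{thebibliography}

\appendix

\section{Linearization: proof of Proposition~\ref{prop-linear}}\label{app-linear}

We use the operator-valued Paley--Wiener theorem \cite{Grip}, \cite[Theorem~0.7]{Pruss}. Let $\mathbb B$ be a complex Banach space and $\cK\in L^1(\R_+;\mathcal L(\mathbb B))$, with Laplace transform $\hat\cK$. If $I-\hat\cK(s)$ is invertible for all $\Re s\ge0$, then there is $\cG\in L^1(\R_+;\mathcal L(\mathbb B))$ with $\cG=\cK+\cK*\cG=\cK+\cG*\cK$. In particular, $H=B+\cK*H$ implies $H=B+\cG*B$ for locally integrable $H$ and $B$.

\smallskip\noindent\emph{Step 1. A Volterra equation for the potentials.}
Let $\lambda$ be a common mixing rate for the two equilibrium semigroups $P_t,\tilde P_t$. In $\mathbb B=C^r(\Tn;\C)^2$, set
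\[
H_t=(V_{\nu_t}-V_{\nu^*},\ \tilde V_{\mu_t}-\tilde V_{\mu^*})=(h_t,\tilde h_t).
\]
Since $f$ is smooth, $H_t$ is continuous in $t$, and
\begin{equation}\label{eq-Hbound}
\|H_t\|\le C\min\bigl\{D_t,\ W_2(\mu_t,\mu^*)+W_2(\nu_t,\nu^*)\bigr\}.
\end{equation}
Suppose that $D_0\le1$ and $\|H_t\|\le\varepsilon_*$ on $[0,T]$, where $\varepsilon_*$ is a small constant. All constants below are independent of $T$. We apply \eqref{eq-duhamel} with the equilibrium potential, recalling that generators annihilate constants. For $\varphi=w$, (A1) and (A2) give
\[
m_t(w)\le C+C\varepsilon_*\int_0^te^{-\lambda(t-\tau)}m_\tau(w)\,d\tau .
\]
Hence $m_t(w)\le C$ on $[0,T]$, and likewise for $\tilde m_t$. For general $\varphi\in\cB_2$, the same formula now gives
\begin{equation}\label{eq-D}
D_t\le Ce^{-\lambda t}D_0+C\int_0^te^{-\lambda(t-\tau)}\|H_\tau\|\,d\tau .
\end{equation}
For $\varphi\in\cB_4$, write $m_\tau=\pi+(m_\tau-\pi)$. By (A1), (A2) and Lemma~\ref{lem-response}, the integrand in \eqref{eq-duhamel} equals
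\[
-R_{t-\tau}(h_\tau,\varphi)+O\bigl(e^{-\lambda(t-\tau)}\|H_\tau\|(\|H_\tau\|+D_\tau)\|\varphi\|_4\bigr).
\]
Take $\varphi=\partial_y^\alpha f(\cdot,y)$ for the first player and $\varphi=\partial_x^\alpha f(x,\cdot)$ for the second, with $|\alpha|\le r$. We obtain
\begin{equation}\label{eq-volterra}
H=B+\cK*H+N,\qquad\|N_t\|\le C\int_0^te^{-\lambda(t-\tau)}\|H_\tau\|D_\tau\,d\tau,
\end{equation}
where
\begin{align*}
B_t&=\bigl((\tilde m_0-\tilde\pi)(\tilde P_tf(x,\cdot)),\ -(m_0-\pi)(P_tf(\cdot,y))\bigr),\qquad\|B_t\|\le Ce^{-\lambda t}D_0,\\
\cK_t(h,\tilde h)&=\bigl(-\tilde R_t(\tilde h,f(x,\cdot)),\ R_t(h,f(\cdot,y))\bigr).
\end{align*}

The operator $\cK_t$ maps $\mathbb B$ to $(C^{r+1})^2$ with norm at most $Ce^{-\lambda t}$. It is norm continuous in $t$. Indeed, $t\mapsto R_t(\cdot,\varphi)$ is continuous in the dual of $C^r$ for each $\varphi$, and by Lemma~\ref{lem-response} this holds uniformly for $\varphi$ in compact subsets of $\cB_2$. Therefore $\hat\cK(s)$ is compact and holomorphic for $\Re s>-\lambda$, and tends to zero as $|s|\to\infty$ in $\Re s\ge-\lambda/2$.

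By the Fredholm alternative, $I-\hat\cK(s)$ fails to be invertible exactly at the roots. The roots in $\Re s\ge-\lambda/2$ thus form a compact set. If there is none in $\Re s\ge b$, where $b\ge-\lambda/2$, the Paley--Wiener theorem applied to $e^{-bt}\cK_t$ gives a resolvent with $\int_0^\infty e^{-bt}\|\cG_t\|\,dt<\infty$.

\smallskip\noindent\emph{Step 2. Stability.}
If there is no root with $\Re s\ge0$, we may take $b=-\sigma$ for some $\sigma\in(0,\lambda/2)$. Put $M_T=\sup_{t\le T}e^{\sigma t}\|H_t\|$. As long as $M_T\le\varepsilon_*$, \eqref{eq-D} and \eqref{eq-volterra} give, for $t\le T$,
\[
D_t\le C(D_0+M_T)e^{-\sigma t},\qquad\|N_t\|\le CM_T(D_0+M_T)e^{-\sigma t}.
\]
Since $H=B+N+\cG*(B+N)$, we get $M_T\le C_1D_0+C_1M_T(D_0+M_T)$. The function $M_T$ is continuous, and we may assume $M_0\le C_1D_0$. For small $D_0$ it follows that $M_T\le2C_1D_0$ for all $T$. Hence $D_t\le Ce^{-\sigma t}D_0$.

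\smallskip\noindent\emph{Step 3. Instability.}
Let $s=\sigma+\ii\omega$ be a root with maximal real part $\sigma>0$. Let $\mathsf H=(h,\tilde h)$ be a mode of norm one, chosen real if $\omega=0$. The adjoint $P_t^\dagger$ of $P_t$ in $L^2(\pi)$ is a contraction of $L^\infty(\pi)$, so
\[
g=-h+s\int_0^\infty e^{-st}P_t^\dagger h\,dt
\]
is bounded. Integration by parts in time gives $\pi(g\varphi)=-\chi_s(h,\varphi)$, and in particular $\pi(g)=0$. Define $\tilde g$ in the same way, and start from the probability measures
\[
m_0=(1+\varepsilon\Re g)\pi,\qquad\tilde m_0=(1+\varepsilon\Re\tilde g)\tilde\pi .
\]
Then $D_0\le C\varepsilon$. Since $R_\tau(h,P_t\varphi)=R_{\tau+t}(h,\varphi)$,
\[
B_t=\varepsilon\Re\Bigl(e^{st}\int_t^\infty e^{-s\tau}\cK_\tau\mathsf H\,d\tau\Bigr).
\]
As $\hat\cK(s)\mathsf H=\mathsf H$, the function $H_t^{\rm lin}=\varepsilon\Re(e^{st}\mathsf H)$ solves $H^{\rm lin}=B+\cK*H^{\rm lin}$. Hence $H-H^{\rm lin}=N+\cG*N$, where we now take $b=2\sigma$.

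Fix a small $\theta\le\varepsilon_*/2$, and define $T$ by $\varepsilon e^{\sigma T}=\theta$. As long as $t\le T$ and $\|H_t\|\le2\varepsilon e^{\sigma t}$, \eqref{eq-D} and \eqref{eq-volterra} give $D_t\le C\varepsilon e^{\sigma t}$ and $\|N_t\|\le C\varepsilon^2e^{2\sigma t}$. Thus
\[
\|H_t-H_t^{\rm lin}\|\le C\varepsilon^2e^{2\sigma t}\le\tfrac14\varepsilon e^{\sigma t}
\]
if $\theta$ is small enough, independently of $\varepsilon$. By continuity, this holds on all of $[0,T]$.

If $\omega=0$, take $t=T$. Otherwise, for small $\varepsilon$, choose $t\in[T-2\pi/|\omega|,T]$ with $\|\Re(e^{\ii\omega t}\mathsf H)\|\ge\frac12$. In both cases $\|H_t\|\ge\frac14\varepsilon e^{\sigma t}\ge c$, with $c>0$ independent of $\varepsilon$, and $t\le\sigma^{-1}\log(\theta/\varepsilon)$. By \eqref{eq-Hbound}, and after rescaling $\varepsilon$ by a constant, the MNE is exponentially unstable.\qed

\section{Examples of samplers}\label{app-examples}

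\paragraph{Elliptic diffusions.}
Let $d=0$ and $L_V=a_V:\nabla^2+b_V\cdot\nabla$, with $a_V$ symmetric positive definite and $\pi_V$ invariant. Assume that the coefficients are unchanged when a constant is added to $V$. Assume also that for each $k$ there is $r$ such that $V\mapsto(a_V,b_V)$ extends to a $C^2$ map from $C^r$ to $C^k$. Then (A2) is Taylor's formula. For (A1), Doeblin's theorem gives exponential decay in the uniform norm, $P_1$ maps $C^0$ boundedly into $C^k$, and $P_t$ is bounded on $C^k$ for $t\le1$. The potentials $V_\nu$ range over a compact convex subset of $C^r$ and are Lipschitz in $\nu$ for $W_1$. So \eqref{eq-main} is a McKean--Vlasov equation with Lipschitz coefficients. It is well posed by the usual fixed point argument, as in \cite[Appendix~A]{SSMC}, and \eqref{eq-duhamel} is It\^o's formula for $\tau\mapsto P_{t-\tau}\varphi(X_\tau)$.

\paragraph{Jump processes.}
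Let $d=0$ and $L_V\varphi(x)=\int j_V(x,y)(\varphi(y)-\varphi(x))\,dy$, where $j_V>0$ depends smoothly on $V$ in the same sense and $\pi_V$ is invariant. Examples are the logit rule $j_V(x,y)=\pi_V(y)$ and Barker's rule $j_V(x,y)=(1+e^{V(y)-V(x)})^{-1}$. Both satisfy detailed balance. With $\bar j(x)=\int j_V(x,y)\,dy$,
\[
P_t\varphi(x)=e^{-\bar j(x)t}\varphi(x)+\int_0^te^{-\bar j(x)(t-\tau)}\int j_V(x,y)P_\tau\varphi(y)\,dy\,d\tau .
\]
For centered $\varphi$, differentiating in $x$ upgrades Doeblin's estimate to (A1). Condition (A2) is again Taylor's formula. Equation \eqref{eq-main} is a Lipschitz differential equation in total variation norm, which gives (A3).

\paragraph{The kinetic Langevin process.}
For \eqref{eq-kinetic}, (A2) holds with $L'[h]=-\nabla h\cdot\nabla_v$ and no remainder. Condition (A3) follows as for elliptic diffusions. To check (A1), we use the geometric ergodicity estimate
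\[
|P_t(z,\cdot)-\pi|(w^2)\le Ce^{-2\lambda t}w(z)^2,\qquad z\in E,
\]
valid for some $\lambda>0$; see \cite{MSH} and \cite[Section~2.4]{LS}. By Cauchy--Schwarz, $\|P_t\varphi-\pi(\varphi)\|_0\le Ce^{-\lambda t}\|\varphi\|_0$. The noise is additive and the drift has bounded derivatives, so differentiating the flow gives $\|P_t\varphi\|_k\le C\|\varphi\|_k$ for $t\le1$. It remains to show that $\|P_1\varphi\|_k\le C\|\varphi\|_0$.

We use the coupling argument of \cite{GW}. Let $Z_t=(X_t,v_t)$ start from $z$ and be driven by the Brownian motion $B$. For $\xi=(\xi_x,\xi_v)$, let $a(t)$ be the cubic polynomial with $(a,\dot a)(0)=\xi$ and $(a,\dot a)(1)=0$. Then $Z_t+(a,\dot a)(t)$ starts from $z+\xi$, equals $Z_1$ at time $1$, and solves the same equation with $dB_t$ replaced by $dB_t+\Theta_t^\xi\,dt$, where
\[
\Theta_t^\xi=(2\gamma)^{-1/2}\bigl(\ddot a+\gamma\dot a+\nabla V(X_t+a)-\nabla V(X_t)\bigr).
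\]
By Girsanov's theorem,
\[
P_1\varphi(z+\xi)=\mathbb E\Bigl[\varphi(Z_1)\exp\Bigl(-\int_0^1\Theta_t^\xi\cdot dB_t-\frac12\int_0^1|\Theta_t^\xi|^2\,dt\Bigr)\Bigr].
\]
For $|\xi|\le1$, $\Theta^\xi$ and its $\xi$-derivatives are bounded uniformly in $z$. The $\xi$-derivatives of the exponential are therefore bounded in $L^2$. Hence $|\partial^\alpha P_1\varphi(z)|\le C(P_1|\varphi|^2(z))^{1/2}\le C\|\varphi\|_0\,w(z)$, which proves (A1).

\end{document}
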